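# Unavoidable Solution Components of Affine Variational Inequalities on Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether a constraint set with many irredundant inequalities must carry an affine variational inequality (AVI) whose solution set has many connected components. It is shown that every convex polygon with $m$ edges carries an AVI with at least $c\sqrt{\log m}$ components, and that this order is sharp. For generalized polyhedral convex sets in arbitrary normed spaces we obtain the lower bound $c\sqrt{\log\log m}$, which is not claimed to be sharp. Both bounds fail if only symmetric and anti-symmetric AVIs are allowed. As a consequence, a nonempty closed convex set in a Banach space is generalized polyhedral if and only if it obeys the Lagrange multiplier rule without constraint qualification and its AVIs have a uniformly bounded number of solution components.

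**Keywords:** Affine variational inequality, Generalized polyhedral convex set, Solution set, Connected component, Lagrange multiplier rule

## 1 Introduction

The solution sets of linear complementarity problems and of affine variational inequalities (AVIs) in Euclidean spaces are finite unions of convex polyhedra; see [1–3]. Yen and Yang [4] extended this decomposition, together with the Lagrange multiplier rule, to AVIs on the *generalized polyhedral convex sets* of Bonnans and Shapiro [5] in normed spaces. Their proof gives at most $2^m$ convex pieces if the constraint set is described by $m$ inequalities. Upper bounds for the number of components of vector AVIs can be found in [6].

This paper considers the opposite question. Let $\chi(K)$ be the supremum of the numbers of connected components of the solution sets of all AVIs on a fixed set $K$. *Can $\chi(K)$ stay bounded while the number $m$ of irredundant inequalities describing $K$ tends to infinity?*

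If only the symmetric and anti-symmetric AVIs, which arise in [4] from optimization problems, are counted, then it can (Proposition 5.1). For general AVIs it cannot:

- The least value of $\chi(K)$ over all convex polygons with $m$ edges has the exact order $\sqrt{\log m}$ (Theorem 5.1).
- For every generalized polyhedral convex set in a normed space, $\chi(K)$ is at least of order $\sqrt{\log\log m}$, with a constant independent of the space (Theorem 4.1).
- Among the nonempty closed convex sets in a Banach space, the multiplier rule and the finiteness of $\chi(K)$ together characterize the generalized polyhedral ones (Theorem 6.1).

The closest earlier results known to us concern plane sections and shadows of three-dimensional polytopes, where the unavoidable number of vertices has order $\log m/\log\log m$; see Chazelle, Edelsbrunner and Guibas [7] and Lagarias, Luo and Padrol [8]. The general plan of a recursive subdivision for the lower bound and a nested construction for the upper bound comes from that work. Equilibria of fine polygonal approximations of smooth curves are counted in [9], while the discrete four- and six-vertex theorems [10] give constant lower bounds for related counts on arbitrary convex polygons. We know of no earlier unbounded lower bound for $\chi$ that is valid for all polygons. Characterizations of polyhedrality by projections and cones are due to Mirkil [11] and Klee [12]; for generalized polyhedra, a characterization by faces is given in [13].

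Section 2 fixes the notation, and Sect. 3 contains the main planar estimate. Lower and upper bounds are proved in Sects. 4 and 5, respectively. Banach spaces are treated in Sect. 6, and Sect. 7 concludes the paper.

## 2 The Component Number of a Convex Set

Let $K$ be a nonempty closed convex set in a real normed space $X$. An *affine field* is a map $F(x)=Mx+q$, where $M:X\to X^*$ is bounded and linear and $q\in X^*$. The solution set of the corresponding AVI is

$$\mathrm{Sol}(F,K)=\{\bar x\in K:\ \langle F(\bar x),x-\bar x\rangle\ge0\ \ \forall x\in K\}.$$

The AVI is *symmetric* (resp., *anti-symmetric*) if the bilinear form $\langle Mx,y\rangle$ is so.

**Definition 2.1.** The *component number* $\chi(K)$ is the supremum, over all affine fields $F$, of the number of connected components of $\mathrm{Sol}(F,K)$.

The set $K$ is *generalized polyhedral* if

$$K=\{x\in L:\ \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\}$$

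for a closed affine subspace $L$ and some $x_i^*\in X^*$, $\alpha_i\in\mathbb R$. The least possible $m$ is denoted by $m(K)$. The points of $K$ with a given set of active inequalities form a *pseudo-face*. The normal cone $N_K(x)$ is constant on a pseudo-face, so the solutions lying in it form a convex set. Hence $\chi(K)\le2^{m(K)}$.

For any closed convex $K$, let $X_0$ be its lineality space and put $d(K)=\dim\big(\mathrm{span}(K-K)/X_0\big)$. If $K$ is generalized polyhedral, then $d(K)\le m(K)$.

**Lemma 2.1.** *Let $d=d(K)<\infty$. There is a bounded linear operator $T:X\to\mathbb R^d$ such that $C=T(K)$ is a closed convex set of dimension $d$ containing no line, and $\chi(C)\le\chi(K)$. The set $K$ is generalized polyhedral if and only if $C$ is a polyhedron. In that case $m(K)$ is at most the number of facets of $C$.*

*Proof* Since $X_0$ is closed, the Hahn–Banach theorem gives an operator $T$ whose restriction to $\mathrm{span}(K-K)$ is onto and has kernel $X_0$. Let $A\subset\mathrm{aff}\,K$ be a $d$-dimensional affine subspace complementary to $X_0$. Then $T$ maps $K\cap A$ affinely and homeomorphically onto $C$, the set $\mathrm{aff}\,K=A+X_0$ is closed, and $K=\mathrm{aff}\,K\cap T^{-1}(C)$. For an affine field $F$ on $\mathbb R^d$, $T$ maps $\mathrm{Sol}(T^*FT,K)$ onto $\mathrm{Sol}(F,C)$. The assertions follow. □

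A closed convex set in $\mathbb R^d$ is *locally polyhedral* if its intersection with every polytope is a polytope. Near each of its points, such a set has the facial structure of a polytope. In particular, it has at most countably many faces.

Throughout, $\log$ is taken to base 2. The constants in $O(\cdot)$ and $\asymp$ are absolute.

## 3 Sign Changes along Staircases

A *staircase* $\Gamma$ is a path in the $(x,s)$-plane made of finitely many alternately horizontal and vertical closed segments, called *steps*, along which $x$ and $s$ are nondecreasing. We write $\prec$ for the order along $\Gamma$ and $y$ for a primitive of $s\,dx$. Then $y=\varphi(x)$ is convex and piecewise affine. Horizontal steps correspond to edges of its graph, and interior vertical steps to vertices.

To an affine field $F=(F_1,F_2)$ on the $(x,y)$-plane we associate the polynomial

$$h=F_1(x,y)+sF_2(x,y).\tag{1}$$

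This identifies the affine fields with the space $V$ below:

$$V_0=\mathrm{span}\{1,x,s,y,xs\},\qquad V=V_0+\mathbb R\,ys.$$

Every $h\in V$ is affine on each step. A point of the graph lying over the interior of the domain of $\varphi$ solves the AVI on the epigraph if and only if $F_2\ge0$ there and $h$ vanishes at a corresponding point of $\Gamma$.

The *local coordinates* at $p\in\Gamma$ are

$$\xi=x-x(p),\qquad \sigma=s-s(p),\qquad \eta=y-y(p)-s(p)\xi=\int_p\sigma\,d\xi .$$

The functions $1,\xi,\sigma,\eta,\xi\sigma$ form a basis of $V_0$, and $\eta\sigma$ completes it to a basis of $V$.

In this section, $N\ge1$ is the largest number of sign changes along $\Gamma$ of a function in $V_0$. It is unaffected by translations, positive scalings of the axes, the interchange of $x$ and $s$, and the reflection $(x,s)\mapsto(-x,-s)$ with reversal of the path.

If $g,h\in V_0$ and $h>0$ on an arc $J$, then the total variation of $g/h$ satisfies

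$$\mathrm{Var}_J(g/h)\le N\Big(\max_J g/h-\min_J g/h\Big).\tag{2}$$

Indeed, $g/h$ is constant or strictly monotone on each step. For all but finitely many $\kappa$, every solution of $g/h=\kappa$ is a sign change of $g-\kappa h$, so there are at most $N$ of them. Integration over $\kappa$ (Banach's indicatrix formula [14]) gives (2).

A *doubling chain of length $k$* is a sequence $p\prec q_1\prec\dots\prec q_k$ such that the local coordinates $\xi,\sigma$ at $p$ are positive at $q_1$, and both at least double from each $q_i$ to $q_{i+1}$.

**Lemma 3.1.** *Every doubling chain has length at most $7N$.*

*Proof* On $[q_1,q_k]$, the function $A=\eta/(\xi\sigma)$ takes values in $[0,1]$. We have $dA=(1-A)\,d\xi/\xi$ on horizontal steps and $dA=-A\,d\sigma/\sigma$ on vertical ones. On $[q_i,q_{i+1}]$, either $A\ge1/4$ throughout, or $A\le3/4$ throughout, or $A$ varies by at least $1/2$. In each case its variation is at least $(\ln2)/4>1/6$. By (2), $k-1\le6N$. □

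**Lemma 3.2.** *Suppose that $u=x-x_0$ and $w=s_0-s$ are positive on an arc $[q_0,q_k]$, and that $u(q_{i+1})\ge2u(q_i)$ and $w(q_{i+1})\le w(q_i)/2$ for $0\le i<k$. Then*

$$k<B:=N^2(N+2)2^{2N+2}.$$

*Proof* Put $P=uw$, $Y=\int w\,dx$, $Z=\int u\,ds$ and $t=Y+Z$. These functions belong to $V_0$. Since $dP=dY-dZ$ and only one of $Y,Z$ varies on each step, $dt=|dP|$. So (2) yields

$$|P(b)-P(a)|\le t(b)-t(a)\le N\max_{[a,b]}P\qquad(a\prec b).\tag{3}$$

Let $\Lambda=N+2$, and suppose that $k\ge B$. We can form $2^{2N+1}$ consecutive *blocks*, each consisting of $2N^2\Lambda$ of the arcs $[q_i,q_{i+1}]$.

We claim that every block $[e,e']$ contains a *fall*, that is, points $a\prec b$ with $P(a)>\Lambda P(b)$. Otherwise, (3) shows that $R=(Z-Z(e))/P$ takes values in $[0,N\Lambda]$ on the block. On vertical steps, $dR=-(1+R)\,dw/w\ge-dw/w$. Hence $\mathrm{Var}\,R\ge2N^2\Lambda\ln2>N^2\Lambda$, contradicting (2). The same argument, applied to $(Y(e')-Y)/P$ and the horizontal steps, shows that every block contains a *rise*: points $a\prec b$ with $P(b)>\Lambda P(a)$.

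Starting with all the blocks, select one containing a maximum point of $P$, and retain only the longer of the two runs of blocks on its sides. This can be done $2N+1$ times with at least one block left. Choose $p$ in a remaining block. By (3), each selected block contains a point $a$ with

$$|t(a)-t(p)|\le NP(a).$$

At least $N+1$ selected blocks lie on the same side of $p$. Suppose that they follow $p$, and put

$$h=(N+1)P-(t-t(p))\in V_0.$$

Then $h(a)>0$ at each of the points just found in these blocks. On the other hand, at the end $b$ of a fall $a'\prec b$ in such a block,

$$t(b)-t(p)\ge P(a')-P(b)>(N+1)P(b),$$

so $h(b)<0$. Thus $h$ changes sign in each of $N+1$ blocks, a contradiction. If the blocks precede $p$, use $(N+1)P-(t(p)-t)$ and the starting points of rises. □

**Proposition 3.1.** *The staircase $\Gamma$ has at most $(B+6)^{14N}=2^{O(N^2)}$ steps.*

*Proof* For an arc $W$, let $r^+(W)$ be the largest length of a doubling chain in $W$, and let $r^-(W)$ be the same number for the reflected arc. Put $r=r^++r^-$. Both summands are monotone under inclusion, $r\le14N$, and $r(W)=0$ exactly when $W$ is straight. It suffices to cut every nonstraight arc $W$ into at most $B+6$ arcs with a smaller value of $r$.

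Rescale $W$ so that it runs from $(0,0)$ to $(1,1)$. Call a subarc $J$ from $(x_1,s_1)$ to $(x_2,s_2)$ *small* if

$$x_2-x_1\le1-x_2\quad\text{and}\quad s_2-s_1\le1-s_2,\tag{4}$$

or if

$$x_2\le2x_1\quad\text{and}\quad s_2\le2s_1.\tag{5}$$

Under (4), any doubling chain in $J$ can be extended by the endpoint of $W$. Under (5), the same holds after reflection. So $r(J)<r(W)$ whenever $J$ is small or straight.

Cut $W$ at a point with $x=1/2$ and at a point with $s=1/2$. The first piece satisfies (4) and the last satisfies (5). After interchanging $x$ and $s$ if necessary, the middle piece lies in $[0,1/2]\times[1/2,1]$. Cut off its first two and last two steps. If anything is left, then $u=x$ and $w=1-s$ are positive on it.

Let $q_0$ be the starting point of this remainder. Let $q_{i+1}$ be the first point, if there is one, where both $u\ge2u(q_i)$ and $w\le w(q_i)/2$. By Lemma 3.2, these points cut the remainder into at most $B$ arcs. On each of them, either $u$ grows by a factor of at most 2, which gives (5), or $w$ decreases by a factor of at most 2, which gives (4). Altogether there are at most $B+6$ pieces. □

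## 4 Lower Bounds for Generalized Polyhedral Convex Sets

To pass from the plane to higher dimensions, we count solutions that survive perturbations. Degree theory is a standard tool for this purpose; see [2] and [15, Chapter 2].

Let $C$ be a closed convex set of positive dimension in a Euclidean space, regarded as a subset of its affine hull. Let $\Pi_C$ be the metric projection. The zeros of

$$\Phi_F(x)=x-\Pi_C(x-F(x))$$

are the points of $\mathrm{Sol}(F,C)$. Call a bounded open set $U$ *essential* for $F$ if $\partial U$ contains no solution and $\deg(\Phi_F,U,0)\ne0$. Let $\nu(C)$ be the supremum of the numbers of pairwise disjoint essential sets of a single affine field. An essential set contains a nonempty, relatively open and closed part of the solution set. Together with the example $F(x)=x-x_0$, this gives $1\le\nu(C)\le\chi(C)$.

**Lemma 4.1.** (a) *If $H$ is an affine subspace and $\dim(C\cap H)\ge1$, then $\nu(C\cap H)\le\nu(C)$.*

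(b) *If $\dim C\ge2$ and $C_0$ is a facet of $C$, then $2\nu(C_0)\le\nu(C)$.*

*Proof* (a) Put $C_0=C\cap H$, and take orthogonal coordinates $x=(z,t)$ with $\mathrm{aff}\,C_0=\{t=0\}$. Let $U$ be essential for a field $F_0$ on $C_0$, and let $U'$ be a bounded open neighborhood of $t=0$. We show that, for large $\lambda$, the field $(F_0(z),\lambda t)$ has the same degree on $U\times U'$ as $F_0$ has on $U$.

Let $\Pi^\mu(v)$ be the minimizer of $\|x-v\|^2+\mu\|t\|^2$ over $C$. For every $\mu\in[0,\lambda]$, the zeros of

$$x\mapsto x-\Pi^\mu\big(x-(F_0(z),(\lambda-\mu)t)\big)$$

are the solutions for the field $(F_0(z),\lambda t)$. The maps $\Pi^\lambda$ are nonexpansive and converge pointwise to $\Pi_{C_0}$ as $\lambda\to\infty$, hence uniformly on bounded sets. So the displayed map with $\mu=\lambda$ converges uniformly on bounded sets to $(\Phi_{F_0}(z),t)$. The claim follows from homotopy invariance and the product formula. Applying it to finitely many disjoint sets $U$ proves (a).

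(b) Now $t$ is a scalar, and we may assume that $t\ge0$ on $C$. Fix $(z_0,0)\in C$ and $(z_1,t_1)\in C$ with $t_1>0$. Let $U$ be one of finitely many disjoint essential sets for $F_0$, and put $C_t=\{z:(z,t)\in C\}$.

By convexity, every point of $C_0$ is a limit of points of $C_t$ as $t\downarrow0$. So limits of solutions for $F_0$ on $C_t$ are solutions on $C_0$. Hence there is $0<\delta<t_1/2$ such that

$$\mathrm{Sol}(F_0,C_t)\cap\partial U=\emptyset\qquad(0\le t\le2\delta).$$

Consequently, no field of the form $(F_0(z),g(t))$ has a solution in $\partial U\times[-1,2\delta]$. Testing with $(z_0,0)$ and $(z_1,t_1)$ shows that, for large $\lambda$, it also has no solution $(z,t)$ with $z\in\overline U$ in either of the following cases:

- $t=\delta/2$ and $g(t)=\lambda\delta/2$;
- $t\le2\delta$ and $g(t)\le-\lambda\delta$.

Take $g(t)=\lambda(\delta-t)$. On $U\times\,]{-1},\delta/2[$, the linear homotopy from $g$ to $\lambda t$ is admissible. By the proof of (a), the degree on this set equals that of $F_0$ on $U$.

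On $U\times\,]{-1},2\delta[$, the homotopy $\lambda(\tau-t)$, with $\tau$ decreasing from $\delta$ to $-\delta$, is admissible and ends with a field having no solution there. So the degree on this set is zero. By additivity, $U\times\,]\delta/2,2\delta[$ is essential too. Thus each $U$ gives two essential sets. □

**Proposition 4.1.** *There is an absolute constant $c_0$ such that every two-dimensional locally polyhedral set $C$ has at most $2^{c_0\nu(C)^2}$ edges.*

*Proof* Suppose that $C$ has at least $m$ edges. Choose orthogonal coordinates in which no edge is vertical and at least $m/2$ edges lie on the lower boundary. Restricting that boundary to a compact interval in the interior of its domain, we get a staircase with at least $m/2$ steps. Choose $h\in V_0$ with the maximal number $N$ of sign changes, and let $F$ correspond to $h$ by (1).

We perturb the constant terms slightly, first that of $F_2$ and then that of $F_1$. In this way we can arrange that $h$ is nonzero at the ends of all steps and that $F_2\ne0$ at all zeros of $h$. There are at least $N$ zeros, and at most one on each step. After replacing $F$ by $-F$ if necessary, $F_2>0$ at half of them or more. These zeros give distinct solutions $\bar z$.

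If the zero lies on a vertical step, then $\bar z$ is a vertex and $-F(\bar z)\in\mathrm{int}\,N_C(\bar z)$. So $\Phi_F(z)=z-\bar z$ near $\bar z$.

If the zero lies on a horizontal step, then $\Pi_C$ coincides near $\bar z-F(\bar z)$ with the projection onto the line of the edge. So $\Phi_F$ is affine near $\bar z$. Its determinant is a nonzero multiple of the derivative of $h$ along the step, which is nonzero.

In both cases a small disc around $\bar z$ is essential. Hence $N\le2\nu(C)$, and Proposition 3.1 gives the assertion. □

**Proposition 4.2.** *Let $C$ be a locally polyhedral set of dimension $d\ge1$ containing no line, and suppose that $\nu=\nu(C)$ is finite. Then $\nu\ge2^d$, and $C$ is a polyhedron with at most $2^{2^{2c_0\nu^2}}$ facets.*

*Proof* By Lemma 4.1(b), every face $G$ of dimension $j\ge1$ satisfies $\nu(G)\le2^{j-d}\nu$. A one-dimensional face is a segment or a half-line starting, say, at $t=0$. On it, the field $\delta-t$ with small $\delta>0$ has two solutions with local degrees $1$ and $-1$. Hence $\nu\ge2^d$.

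Let $m_1=2$. For $2\le j\le d$, put

$$k_j=\big\lfloor2^{c_04^{j-d}\nu^2}\big\rfloor,\qquad m_j=m_{j-1}^{k_j}.$$

We show by induction that every $j$-dimensional face $G$ has at most $m_j$ facets. Call two facets of $G$ *adjacent* if they share a face of dimension $j-2$. Each facet is adjacent to at most $m_{j-1}$ others.

Given two facets, take a line joining relative interior points of them. It crosses both transversally and meets $\mathrm{ri}\,G$. By a generic small perturbation of a plane through this line, we obtain a plane in $\mathrm{aff}\,G$ that meets $\mathrm{ri}\,G$ and the relative interiors of both facets, but no face of dimension at most $j-3$.

By Lemma 4.1(a) and Proposition 4.1, the section of $G$ by this plane has at most $k_j$ edges. Its boundary is connected, because it contains no line. Consecutive edges lie in equal or adjacent facets of $G$. Thus any two facets are at distance at most $k_j-1$ in the adjacency graph. So their number is at most $1+m_{j-1}+\dots+m_{j-1}^{k_j-1}\le m_j$.

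Finally, $\log m_d=\prod_{j=2}^dk_j\le2^{(4/3)c_0\nu^2}$. □

Lemma 2.1, Proposition 4.2 and the inequality $\nu\le\chi$ give the following result, the case $d(K)=0$ being trivial.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every nonempty generalized polyhedral convex set $K$ in a normed space satisfies $\chi(K)\ge2^{d(K)}$ and, if $m(K)\ge3$,*

$$\chi(K)\ge c\sqrt{\log\log m(K)}.$$

**Remark 4.1.** The bound $2^{d(K)}$ is attained by $\mathbb R^d_+$, for which $m(K)=d(K)=d$.

## 5 Polygons with Few Solution Components

For $h\in V$, let $z(h,\Gamma)$ be the number of steps of $\Gamma$ containing a zero of $h$. Suppose that $\Gamma$ begins and ends with horizontal steps, and let $K$ be the convex hull of the corresponding graph. Apart from the interior, the upper edge and its two endpoints, every pseudo-face of $K$ containing a solution gives a step with a zero of (1). So

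$$\mathrm{Sol}(F,K)\ \text{has at most}\ z(h,\Gamma)+4\ \text{components}.\tag{6}$$

We first show that the two special classes of AVIs considered in [4] do not suffice for the lower bounds.

**Proposition 5.1.** *Every symmetric or anti-symmetric AVI on the $m$-gon*

$$K_m=\mathrm{conv}\{(2^i,8^i):\ 0\le i<m\}$$

*has $O(1)$ solution components, uniformly in $m\ge3$.*

*Proof* An anti-symmetric AVI is monotone, so its solution set is convex [15, Chapter 2]. The case $F=0$ is trivial. For a nonzero symmetric field, (1) has the form

$$h=a_0+a_1x+a_2s+a_3(y+xs)+a_4ys.$$

On the horizontal step over $[2^i,2^{i+1}]$ and the following vertical step, the five functions $1,x,s,y+xs,ys$ are comparable to $1,2^i,4^i,8^i,32^i$, respectively. At a zero of $h$, two nonzero terms have moduli within a factor 4 of each other. For each pair of terms this happens for only $O(1)$ values of $i$. Now apply (6). □

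For general AVIs we construct a staircase with about $2^D$ steps and nest it $D$ times.

Fix $D\ge2$ and put $n=2^D-1$. Consider the binary tree of words of length less than $D$ in the letters $1,2$. Number its nodes $1,\dots,n$ so that each node comes after its first subtree and before its second. If node $i$ is the word $i_1\dots i_k$, put

$$|i|=k,\qquad e_i=-\sum_{l=1}^ki_l4^{D-l}.$$

The $e_i$ are distinct integers, and

$$4^{D-|i|-1}\le e_i-e_j\le3\cdot4^{D-|i|-1}\quad\text{if $j$ is a proper descendant of $i$.}\tag{7}$$

An interval of consecutive nodes contains their lowest common ancestor. So, by (7), *in every such interval the node with the largest exponent is an ancestor of all the others*.

Let $\theta\ge7$, $e_0=e_1$, $e_{n+1}=e_n$ and $u_0=1$. Define positive numbers by

$$u_{i-1}w_i=\theta^{\min(e_{i-1},e_i)-1}\quad(1\le i\le n+1),\qquad u_iw_i=\theta^{e_i}\quad(1\le i\le n).$$

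Then $u_i\ge\theta u_{i-1}$ and $w_{i+1}\le w_i/\theta$. In the coordinates $u=x$, $w=-s$, let $\Delta(\theta)$ be the staircase made of the $n$ *cells*

$$(u_{i-1},w_i)\to(u_i,w_i)\to(u_i,w_{i+1}),\qquad i=1,\dots,n.$$

Put $P=uw$ and $Y=-y$. Across cell $i$, the function $Y$ increases by an amount between $\theta^{e_i}/2$ and $\theta^{e_i}$. On that cell,

$$\min(e_{i-1},e_i,e_{i+1})-1\le\log_\theta P\le e_i.\tag{8}$$

**Lemma 5.1.** *For every nonzero $h\in V$, one has $z(h,\Delta(\theta))=O(D)$.*

*Proof* *Step 1: for each $\gamma\in\mathbb R$, only $O(D)$ cells contain a point where $\log_\theta P=\gamma+O(1)$.*

Let $I_j$ be the smallest interval containing the exponents of node $j$ and its descendants. The exponents of the nodes of length $k$ are distinct multiples of $4^{D-k}$. So, by (7), their intervals $I_j$ are at mutual distance at least 1. Hence only $O(D)$ intervals $I_j$ come within $O(1)$ of $\gamma$.

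Of two consecutive nodes, one is an ancestor of the other. Therefore, by (8), every cell in question is equal or adjacent to a node $j$ with such an interval.

*Step 2: a nonconstant affine function of $Y$ is almost constant on long runs of cells.*

Consider $Y-Y_0$. Choose a cell $j$ on which $Y$ takes the value $Y_0$; put $j=0$ or $j=n+1$ if $Y_0$ is below or above the range of $Y$. Call $i>j$ a *record* if $e_i>e_k$ for all $j<k<i$. Every record is node $j+1$ or one of its ancestors. So there are at most $D$ records, and they have different lengths.

Suppose that $i>j$ is not a record, and let $r$ be the last record before it. Then $i$ is a proper descendant of $r$. Summing the increments of $Y$ gives

$$|Y-Y_0|\asymp\max(\rho,\theta^{e_r})\quad\text{on cell }i,\tag{9}$$

where $\rho\ge0$ is the value of $Y-Y_0$ at the start of cell $j+1$. The cells $i<j$ are treated in the same way, in the reverse order.

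*Step 3: comparison of terms.* Write

$$h=\ell_1(Y)+\ell_2(Y)w+\alpha u+\beta uw$$

with affine functions $\ell_1,\ell_2$. For each nonconstant $\ell_l$, discard the cell $j$, the records and their neighbors from Step 2. This removes $O(D)$ cells. The others form $O(D)$ runs, on each of which every nonzero $|\ell_l(Y)|$ is comparable to a positive constant. At a zero of $h$ in a run, two nonzero terms of $h$ have moduli within a factor 3 of each other.

For five of the six pairs of terms, this confines one of $u$, $w$, $u/w$ to a set of values comparable to a constant depending on the run. These functions are monotone and change by a factor of at least $\theta$ across each cell. So each of these pairs accounts for $O(1)$ cells per run.

The remaining pair gives $|\ell_1(Y)|\asymp|\beta|P$. If $\ell_1$ is constant, Step 1 applies. Otherwise, work on one side of the cell $j$ associated with $\ell_1$. By (9), there are fixed numbers $\gamma_1,\gamma_2$ such that

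$$\log_\theta P=\gamma_1+O(1)\qquad\text{or}\qquad e_r-\log_\theta P=\gamma_2+O(1).$$

The first case is covered by Step 1. In the second, the cell and its neighbors are proper descendants of $r$. So (7) and (8) give

$$4^{D-|r|-1}\le e_r-\log_\theta P\le3\cdot4^{D-|r|-1}+1.$$

Only $O(1)$ lengths $|r|$, and hence only $O(1)$ records $r$, are possible. Each contributes $O(D)$ cells by Step 1. □

**Lemma 5.2.** *One can mark a point $p_i$ inside the right half of the horizontal step of each cell $i$ so that the following assertions hold:*

(a) *No nonzero $h\in V$ vanishes at eight marked points.*

(b) *In the local coordinates at $p_i$, the functions $\xi,\sigma,\eta$ are nonzero at all points $q\preceq p_{i-1}$ and $q\succeq p_{i+1}$. The values of $\eta/(\xi\sigma)$ at these points, taken over all $i$, form a compact set*

$$E(\theta)\subset\ ]0,3/\theta]\cup[1-3/\theta,1[.$$

*Proof* (a) Suppose that $h$ vanishes identically on three horizontal steps. Then its field $F$ is orthogonal to the three corresponding lines at all their points. These lines carry edges of a convex graph, so they bound a triangle. The field vanishes at the three vertices of that triangle, whence $F=0$.

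Therefore, given eight horizontal steps, we can successively choose six points on different steps whose evaluation functionals on $V$ are independent. The corresponding determinant is thus a nonzero polynomial in the abscissae. Choose the marked points outside the zero sets of these finitely many polynomials.

(b) We have $u(p_i)\ge u_i/2$. If $q\succeq p_{i+1}$, then

$$0<\xi<u(q),\qquad0<\sigma<w_i,\qquad\eta\ge(w_i-w_{i+1})(u(q)-u_i).$$

So $\eta/(\xi\sigma)\ge(1-1/\theta)(1-2/\theta)\ge1-3/\theta$. The ratio is less than 1, since $\sigma=0$ on a segment following $p_i$.

If $q\preceq p_{i-1}$, then $0<\eta\le|\sigma|(u_{i-1}-u(q))$. So

$$0<\frac{\eta}{\xi\sigma}\le\frac{u_{i-1}-u(q)}{u(p_i)-u(q)}\le\frac2\theta.$$

Compactness follows from continuity. □

By (b), we can choose $\theta_1<\dots<\theta_D$ so that the sets $E(\theta_j)$ are pairwise disjoint. Fix pairwise disjoint open sets $O_j\supset E(\theta_j)$.

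**Lemma 5.3.** *There is a staircase $\Gamma_D$ with at least $n^D$ horizontal steps such that $z(h,\Gamma_D)=O(D)$ for every nonzero $h\in V$.*

*Proof* Let $\Gamma_0$ be a single point. To obtain $\Gamma_j$, insert at each marked point of $\Delta(\theta_j)$ a copy of $\Gamma_{j-1}$, scaled by $\varepsilon$ horizontally and by $\varepsilon^2$ vertically, and translate the subsequent parts accordingly. Then $\Gamma_j$ has at least $n^j$ vertical steps, and as many horizontal ones. The number $\varepsilon>0$ will be chosen at each stage.

Define the closed cones

$$H_0=\mathbb R,\quad H_1=\mathrm{span}\{1,x\},\quad H_2=\mathrm{span}\{1,x,s\},\quad H_4=V_0,\quad H_5=V.$$

Let $H_3^j$ be the closed cone obtained from $V_0$ by deleting the polynomials whose coefficients $a$ of $y$ and $b$ of $xs$ satisfy $a\ne0$ and $-b/a\in O_1\cup\dots\cup O_j$. Thus $H_2\subset H_3^j\subset H_3^{j-1}\subset H_4$. Write $H_k^j=H_k$ for $k\ne3$. Each of these cones is invariant under passage to local coordinates and under positive scalings of the axes.

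Let $\Delta_j'$ be $\Delta(\theta_j)$ with its steps subdivided at the marked points. By Lemma 5.1, there is an absolute constant $c'\ge6$ with $z(h,\Delta_j')\le c'D$ for $h\ne0$. Put $\beta_0=0$ and $\beta_k=7\beta_{k-1}+c'$. We prove by induction on $j$ that, for sufficiently small $\varepsilon$,

$$z(h,\Gamma_j)\le\beta_k(D+j)\qquad\text{for all }h\in H_k^j\setminus\{0\},\ \ 0\le k\le5.\tag{10}$$

This is trivial for $j=0$ or $k=0$. Suppose that it fails for some $k\ge1$ along a sequence $\varepsilon\to0$, with polynomials $h_\varepsilon$ of unit coefficient norm. In the local coordinates at the start of the copy inserted at $p$, write

$$h_\varepsilon=b_0+b_1\xi+b_2\sigma+b_3\eta+b_4\xi\sigma+b_5\eta\sigma.$$

Normalize $\Gamma_{j-1}$ to start at $x=y=s=0$. In its coordinates, $h_\varepsilon$ becomes

$$b_0+\varepsilon b_1x+\varepsilon^2b_2s+\varepsilon^3(b_3y+b_4xs)+\varepsilon^5b_5ys.\tag{11}$$

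We call the exponent of $\varepsilon$ the *weight* of a term. Passing to a subsequence, we may assume that $h_\varepsilon\to\bar h\ne0$. We may also assume that, for each $p$, the polynomial (11) divided by its norm converges to some $h_p\ne0$. All these limits belong to $H_k^j$. The absence of zeros on a compact segment persists under small perturbations, so for small $\varepsilon$

$$z(h_\varepsilon,\Gamma_j)\le z(\bar h,\Delta_j')+\sum_pz(h_p,\Gamma_{j-1}).\tag{12}$$

Let $\omega$ be the lowest weight occurring in the expansion of $\bar h$ at $p$. By (11), $h_p$ has no term of weight greater than $\omega$, and its part of weight $\omega$ is a multiple of that of $\bar h$. In particular, $h_p$ is a nonzero constant if $\bar h(p)\ne0$. By Lemma 5.2(a), at most seven points contribute to the sum in (12).

If all $h_p$ belong to $H_{k-1}^{j-1}$, then the right-hand side of (12) is at most

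$$c'D+7\beta_{k-1}(D+j-1)\le\beta_k(D+j).$$

Otherwise, some $h_p$ has a nonzero term of the highest weight allowed in $H_k^j$. Then $\bar h$ has no term of lower weight at $p$. So $\bar h$ is a multiple of $\xi$, $\sigma$ or $\eta\sigma$ if $k=1,2$ or $5$, respectively, and $\bar h=a\eta+b\xi\sigma$ if $k=3$ or $4$.

In the last two cases, either $a=0$ or $-b/a\notin O_j$. For $k=3$ this holds because $\bar h\in H_3^j$. For $k=4$ it holds because $h_p\notin H_3^{j-1}$ forces $-b/a\in O_1\cup\dots\cup O_{j-1}$.

Thus, in every case, Lemma 5.2(b) shows that the zeros of $\bar h$ lie strictly between the marked points adjacent to $p$; if $p$ is the first or last one, only one restriction applies. This part of $\Delta_j'$ has at most six steps and contains no other marked point. So the right-hand side of (12) is at most

$$6+\beta_k(D+j-1)\le\beta_k(D+j).$$

Both cases contradict the choice of $h_\varepsilon$. This proves (10). Taking $j=D$ and $k=5$ completes the proof. □

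**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that, for every $m\ge3$,*

$$c_1\sqrt{\log m}\ \le\ \min\{\chi(K):\ K\subset\mathbb R^2\text{ is a convex polygon with $m$ edges}\}\ \le\ c_2\sqrt{\log m}.$$

*Proof* The first inequality follows from Proposition 4.1. For the second, take the least $D\ge2$ with $2^{D(D-1)}\ge m$. Then $D=O(\sqrt{\log m})$ and $n^D\ge m$. Choose an arc of $\Gamma_D$ that has $m-1$ horizontal steps and begins and ends with such steps. The convex hull $K$ of its graph has $m$ edges. By (6) and Lemma 5.3, $\chi(K)=O(D)$. □

## 6 A Characterization of Generalized Polyhedral Convex Sets

We now allow $K$ to be an arbitrary nonempty closed convex set.

**Definition 6.1.** We say that $K$ *obeys the Lagrange multiplier rule* if the following holds. For every affine field $F$, every finite system $\langle x_i^*,x\rangle\le\alpha_i$ with $x_i^*\in X^*$, and every solution $\bar x$ of the AVI on $\{x\in K:\langle x_i^*,x\rangle\le\alpha_i\ \forall i\}$, there are $\lambda_i\ge0$ such that

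$$-F(\bar x)-\sum_i\lambda_ix_i^*\in N_K(\bar x),\qquad\lambda_i(\langle x_i^*,\bar x\rangle-\alpha_i)=0\quad\forall i.$$

Theorem 4.1 of [4] states that every closed affine subspace obeys this rule. Applying it to the combined system of inequalities shows that every generalized polyhedral convex set obeys it too.

We will use the Bishop–Phelps theorem [16] in this form: if a nonempty closed convex set in a Banach space is not an affine subspace, then some continuous linear functional is nonconstant on it and attains its maximum there.

**Lemma 6.1.** *If $X$ is a Banach space and $d(K)\ge n\ge1$, then $\chi(K)\ge n+1$.*

*Proof* Put $K_0=K$. Successively choose $a_i\in X^*$ that is nonconstant on $K_{i-1}$ and attains its maximum there at a point $x_i$. Let $K_i$ be the section of $K_{i-1}$ by an interior level of $a_i$. Since $a_i$ vanishes on the lineality space, $d(K_i)=d(K_{i-1})-1$. So the construction can be made for $i=1,\dots,n$. After a translation, $0\in K_n$.

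Each $a_j$ takes both signs on $K_{j-1}$. Thus, by separation in the plane, a functional maximized over $K_j$ at some point is maximized there over $K_{j-1}$ after adding a multiple of $a_j$. Modifying each $a_i$ by its predecessors and rescaling, we obtain

$$a_i(x_i)=1=\max_Ka_i,\qquad a_j(x_i)=0\quad(j<i).$$

Let $T=(a_1,\dots,a_n)$, $C=\mathrm{cl}\,T(K)$ and $C_k=\{z\in C:z_1=\dots=z_k=0\}$. Solving triangular systems, we find linear forms $b_i(z)=z_i+\sum_{j<i}c_{ij}z_j$ with $b_i(Tx_l)=\delta_{il}$. For any $\lambda_1,\dots,\lambda_n>0$, the field

$$F(z)=-(\lambda_1b_1(z),\dots,\lambda_nb_n(z))$$

has the solutions $Tx_1,\dots,Tx_n,0$ on $C$. We will choose the $\lambda_i$ so as to separate them.

Fix $0<\delta\le1/2$ such that each $C_{k-1}$ contains points with $z_k=2\delta$ and with $z_k=-2\delta$. Put

$$\Sigma_j=\{z:\ |z_j|=\delta,\ |z_i|\le\delta\ \ \forall i<j\},\qquad Q_k(z,v)=\sum_{i>k}\lambda_ib_i(z)v_i.$$

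By downward induction on $k$, we choose $\lambda_{k+1},\dots,\lambda_n$ with two properties:

(i) $Q_k(v,v)>0$ whenever $v\ne0$ and $v_1=\dots=v_k=0$;

(ii) no $z\in C_k\cap\Sigma_j$ with $j>k$ satisfies $Q_k(z,y-z)\le0$ for all $y\in C_k$.

Both are void for $k=n$. Assume them for $k$. Then (i) holds for $k-1$ if $\lambda_k$ is large. Suppose that (ii) fails for $k-1$ along a sequence $\lambda_k\to\infty$. We obtain a fixed $j\ge k$ and a sequence of points $z\in C_{k-1}\cap\Sigma_j$ with

$$\lambda_kz_k(y_k-z_k)+Q_k(z,y-z)\le0\qquad\forall y\in C_{k-1}.\tag{13}$$

This sequence is bounded. Otherwise, a cluster point $v$ of $z/\|z\|$ would be a nonzero recession direction of $C_{k-1}$ with $v_k=0$. Taking $y=z+v$ in (13) would give $Q_k(v,v)\le0$, contrary to (i).

Testing (13) with the points where $y_k=\pm2\delta$ now shows that $\lambda_kz_k$ is bounded. Hence $z_k\to0$, $j>k$ and $\lambda_kz_k^2\to0$. Passing to the limit in (13) for $y\in C_k$ contradicts (ii). This completes the induction.

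For $k=0$, property (ii) says that $\mathrm{Sol}(F,C)$ misses all the sets $\Sigma_j$. So the first index $j$ with $|z_j|>\delta$, taken to be $n+1$ if there is none, is locally constant on $\mathrm{Sol}(F,C)$. Its values at $Tx_1,\dots,Tx_n,0$ are $1,\dots,n+1$. Since $T$ maps $\mathrm{Sol}(T^*FT,K)$ into $\mathrm{Sol}(F,C)$, the solutions $x_1,\dots,x_n,0$ lie in different components. □

The next fact goes back to Klee [12]. A short proof is included for completeness.

**Lemma 6.2.** *A closed convex set $C\subset\mathbb R^d$ is locally polyhedral if the cone $\mathbb R_+(C-z)$ is closed for every $z\in C$.*

*Proof* We use induction on $d$. The hypothesis is preserved by intersections with polyhedra. It also holds for each cone $Q=\mathbb R_+(C-z)$, because for $v\in Q$ and small $\varepsilon>0$,

$$\mathbb R_+(Q-v)=Q+\mathbb Rv=\mathbb R_+(C-z-\varepsilon v).$$

By induction, $Q$ meets each facet of the cube $I=[-1,1]^d$ in a polytope or not at all. So $Q\cap I$ is a polytope. Its finitely many vertices are feasible directions, whence

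$$C\cap(z+\varepsilon I)=z+\varepsilon(Q\cap I)$$

for small $\varepsilon>0$. A compactness argument finishes the proof. □

**Theorem 6.1.** *A nonempty closed convex set $K$ in a Banach space is generalized polyhedral if and only if it obeys the Lagrange multiplier rule and $\chi(K)<\infty$.*

*Proof* The necessity has already been observed. For the sufficiency, Lemma 6.1 gives $d(K)<\infty$. We may assume that $d(K)\ge1$. Let $T$ and $C$ be as in Lemma 2.1.

Suppose that, for some $\bar x\in K$, a vector $v$ belongs to the closure of $\mathbb R_+(C-T\bar x)$ but not to that cone. Then $\bar x$ maximizes $\langle v,Tx\rangle$ over the points $x\in K$ with $Tx-T\bar x\in\mathbb Rv$. This constraint is a finite system of inequalities. The multiplier rule therefore gives $w\perp v$ with $v+w\in N_C(T\bar x)$. It follows that $\|v\|^2=\langle v+w,v\rangle\le0$, a contradiction.

By Lemma 6.2, $C$ is locally polyhedral. Since $\nu(C)\le\chi(C)\le\chi(K)<\infty$, Proposition 4.2 shows that $C$ is a polyhedron. By Lemma 2.1, $K$ is generalized polyhedral. □

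**Remark 6.1.** Neither condition suffices alone. A disc has a finite component number, because its solution sets form a semialgebraic family. The closure of the union of the polygons $K_m$ in Proposition 5.1 is locally polyhedral, so it obeys the multiplier rule, but it is not a polyhedron. The proof of that proposition applies to this set as well. Hence Theorem 6.1 fails if only symmetric and anti-symmetric AVIs are counted.

**Remark 6.2.** Theorem 6.1 fails in every incomplete separable normed space. By a theorem of Fonf [17], such a space contains a bounded closed convex set $K$ with dense linear span on which no continuous linear functional attains its infimum unless it is constant on $K$. Each solution set is then the convex set of points $x\in K$ for which the functional $F(x)$ is constant on $K$. So $\chi(K)=1$. All finite-dimensional continuous linear images of $K$ are relatively open, so the multiplier rule follows from the Farkas lemma. However, $K$ is bounded and infinite-dimensional, so it is not generalized polyhedral.

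## 7 Conclusions

We have shown that many irredundant inequalities force some AVI to have many solution components, and that the exact rate for polygons is $\sqrt{\log m}$. In Banach spaces this leads to a converse of the two basic theorems of [4], with the decomposition theorem read as a bound that is uniform in the data.

Over all generalized polyhedral convex sets with $m(K)=m$, our results place the least value of $\chi(K)$ between the orders $\sqrt{\log\log m}$ and $\sqrt{\log m}$. Its exact order remains open, already in dimension three.
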